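\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
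\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\IP}[1]{\langle\!\langle #1\rangle\!\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\bf Mean-Field Linear Quadratic Problems with Deterministic Coefficients:
A Short Proof of the Riccati Characterization of Uniform Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For a finite-horizon mean-field stochastic linear quadratic problem with
deterministic coefficient matrices and possibly indefinite weights, Sun proved that the cost functional
is uniformly convex exactly when two coupled Riccati equations have a strongly regular solution, and
expressed the optimal control and the value through that solution. We give a short proof of this theorem
under the original integrability assumptions. A scalar penalty, depending on the unknown, is added to the
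control weight so that the Riccati system becomes a locally Lipschitz ordinary differential equation.
One completion of squares then shows that, under uniform convexity, the penalty vanishes and the solution
does not blow up. The same identity gives the converse, the optimal feedback and the value. The two
equations are solved together, and no earlier result on Riccati equations is used.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93E20

\section{Introduction}

Fix $0\le t<T$. Let $W$ be a one-dimensional standard Brownian motion on a complete probability space
$(\Omega,\cF,\mathbb P)$, and let $\F=\{\cF_s\}_{s\ge0}$ be its augmented natural filtration. A control is
an element of $\cU[t,T]$, the space of progressively measurable $\R^m$-valued processes $u$ with
$\E\int_t^T|u|^2dr<\infty$. Its $\R^n$-valued state solves the mean-field stochastic differential
equation (SDE, for short)
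\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{AX+\bar A\E[X]+Bu+\bar B\E[u]+b\big\}dr\\
&\quad+\big\{CX+\bar C\E[X]+Du+\bar D\E[u]+\sigma\big\}dW,\qquad r\in[t,T],\\
X(t)&=\xi,
\end{aligned}\right.
\end{equation}
and its cost is
\begin{equation}\label{cost}
\begin{aligned}
J(t,\xi;u)=\E\Big\{&\ip{GX(T)+2g,X(T)}+\ip{\bar G\E[X(T)]+2\bar g,\E[X(T)]}\\
&+\int_t^T\Big(\ip{QX+2q,X}+\ip{Ru+2SX+2\rho,u}+\ip{\bar Q\E[X]+2\bar q,\E[X]}\\
&\qquad\qquad+\ip{\bar R\E[u]+2\bar S\E[X]+2\bar\rho,\E[u]}\Big)dr\Big\}.
\end{aligned}
\end{equation}
The matrices are deterministic, whereas $b,\sigma,g,q,\rho$ may be random. The integrability
assumptions (H1)--(H2) are listed in Section 2. They put no sign condition on the weights.

\medskip
\noindent{\bf Problem (MF-LQ).} Given a square-integrable $\cF_t$-measurable $\xi$, find a control that
attains
$$V(t,\xi)=\inf_{u\in\cU[t,T]}J(t,\xi;u).$$

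The problem is called \emph{homogeneous} if $b,\sigma,g,\bar g,q,\bar q,\rho,\bar\rho$ all vanish, and its
cost is then written $J^0$.

\medskip

Yong \cite{Yong} solved the homogeneous problem under definiteness conditions by means of two coupled
Riccati equations, one for $X-\E[X]$ and one for $\E[X]$. Sun \cite[Theorem 5.2]{Sun} showed that, under
(H1)--(H2), these equations have a strongly regular solution if and only if $u\mapsto J^0(t,0;u)$ is
uniformly convex, and he obtained the optimal feedback and the value in that case. Our purpose is to give
a simpler proof of this theorem, which is restated as Theorem \ref{main}.

The hard part is to solve the Riccati equations. The proof in \cite{Sun} first bounds the value from below
through a forward-backward SDE, and then estimates the solution of the Lyapunov equation of every
feedback. It next invokes Sun--Li--Yong \cite{SLY}, where the first Riccati equation is solved by a
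monotone iteration of Lyapunov equations. The second equation requires an auxiliary deterministic control
problem and another appeal to \cite{SLY}. The iteration goes back to Wonham \cite{Wonham}. It was used for
indefinite weights by Du \cite{Du} and in infinite dimensions by L\"u \cite{Lu1}; see also \cite{Lu2} for
mean-field evolution equations. For random coefficients without mean-field terms, Sun--Xiong--Yong
\cite{SXY} and Ding--Wen--Xiong--Zhang \cite{DWXZ} construct the solution from the value flow. For games,
Sun \cite{SunGame} argues by local existence and continuation, but takes the a priori bounds from the
existence theorem of \cite{SLY}. Recently, Wei--Yong \cite{WY} treated operator coefficients by policy
iteration, under positivity and structural conditions.

\medskip

Our idea is the following. One would like to solve the Riccati system backward from $T$ and to exclude
blow-up. The obstacle is the matrix $R+D^\top PD$, which, like its mean-field counterpart, has to be
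inverted. Since $R$ and $D$ are only measurable, its positivity on $[s,T]$ says nothing to the left of $s$,
and even local existence at $T$ is unclear. We therefore add to $R$ the least nonnegative multiple of the
identity that keeps both matrices above $(\delta/2)I$, where $\delta$ is the constant of uniform convexity.
Local existence is now automatic. A solution of the modified system solves the true Riccati system of a
\emph{more expensive} problem, which is still uniformly convex with constant $\delta$. Completing the
square shows that the penalized matrices are then at least $\delta I$, so the penalty is zero. The solution
thus represents the value of the original homogeneous problem, and is bounded.

This removes the Lyapunov equations, the iteration and its convergence proof, the forward-backward SDE
and the auxiliary problem. Apart from It\^o calculus, we need only the well-posedness of linear equations
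and Carath\'eodory's theorem for ordinary differential equations (ODEs, for short).

Several ingredients are borrowed. The splitting into mean and centered parts is from \cite{Yong}. Writing
mean-field coefficients as operators follows Wei--Yong--Yu \cite{WYY}, and the operator form of the
Riccati system appears in \cite{WY}. The bound on the value, the use of inputs supported on short
intervals and the feedback change of control are adapted from \cite{SLY,Sun}, and the test vectors
$W(s)x$ are from \cite{Sun}. Truncating an equation and removing the truncation afterwards is a classical
device. In the present subject, its closest relatives are the replacement of $R+D^\top PD$ by a prescribed
positive definite function in Chen--Li--Zhou \cite{CLZ}, and the monotonicity of solvability in the
weights in \cite{Du}. What we believe to be new is the argument of Section 4, in which the truncation is
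itself an increase of the cost and is therefore removed by uniform convexity.

\medskip

Section 2 fixes the notation and recalls the linear theory. The square is completed in Section 3, and the
Riccati equations are solved in Section 4. Section 5 finishes the proof of the main theorem. An example in
Section 6 explains a small correction to the closed-loop system printed in the arXiv version of \cite{Sun}.

\section{Preliminaries}

We write $\Sy^n$ for the symmetric $n\times n$ matrices and $|M|$ for the operator norm of a matrix. For
a function $M$ with symmetric values, $M\gg0$ means that $M\ge\gamma I$ a.e.\ for some $\gamma>0$. The
space $L^2_{\cF_s}$ consists of the square-integrable $\cF_s$-measurable random vectors. On a given time
interval, $L^2_\F$, $L^2_\F(\Omega;L^1)$ and $L^2_\F(\Omega;C)$ consist of the progressively measurable
processes $f$ for which $\E\int|f|^2dr$, $\E(\int|f|dr)^2$ and $\E\sup|f|^2$, respectively, are finite; in
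the last case the paths are continuous. For random vectors $\xi,\xi'$, a process $f$ and an interval
$\Delta$, put
$$\IP{\xi,\xi'}=\E\ip{\xi,\xi'},\qquad\|\xi\|^2=\E|\xi|^2,\qquad\|f\|_\Delta^2=\E\int_\Delta|f|^2dr.$$

We keep the assumptions of \cite{Sun}, with their labels. All functions are defined on $[0,T]$ and have
the dimensions required by \eqref{state}--\eqref{cost}.

\medskip
{\bf(H1)} $A,\bar A\in L^1$; \ $B,\bar B,C,\bar C\in L^2$; \ $D,\bar D\in L^\infty$; \
$b\in L^2_\F(\Omega;L^1)$; \ $\sigma\in L^2_\F$.

\medskip
{\bf(H2)} $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric; \ $Q,\bar Q,\bar q\in L^1$; \
$S,\bar S,\bar\rho\in L^2$; \ $R,\bar R\in L^\infty$; \ $g\in L^2_{\cF_T}$; \ $\bar g\in\R^n$; \
$q\in L^2_\F(\Omega;L^1)$; \ $\rho\in L^2_\F$.

\medskip
\noindent Uniform convexity of the quadratic form $u\mapsto J^0(t,0;u)$ is the following condition.

\medskip
{\bf(H4)} For some $\delta>0$, \ $J^0(t,0;u)\ge\delta\|u\|_{[t,T]}^2$ for all $u\in\cU[t,T]$.

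\medskip
A \emph{pair} $\bM=[M_0,M_1]$ of matrices of equal size acts on integrable random vectors by
$$\bM\xi=M_0(\xi-\E[\xi])+M_1\E[\xi].$$
Sums, products, transposes, inverses and inequalities of pairs are taken componentwise. We identify a
matrix $M$ with $[M,M]$ and set $|\bM|=\max\{|M_0|,|M_1|\}$. A product of pairs acts by composition. Also,
$\|\bM\xi\|\le|\bM|\,\|\xi\|$, and $\IP{\bM\xi,\xi'}=\IP{\xi,\bM^\top\xi'}$ whenever $\xi$, $\xi'$ and
$|\xi||\xi'|$ are integrable.

A hat denotes the sum of a datum and its barred companion, as in $\hat A=A+\bar A$ and $\hat q=q+\bar q$.
Let $\bA=[A,\hat A]$, so that $\bA X=AX+\bar A\E[X]$, and define $\bB,\bC,\bD,\bG,\bQ,\bS,\bR$ likewise.
With initial time $s\in[t,T)$, the state equation and the cost become
\begin{gather}
dX=(\bA X+\bB u+b)dr+(\bC X+\bD u+\sigma)dW,\qquad X(s)=\xi,\label{state2}\\
J(s,\xi;u)=\IP{\bG X(T)+2\hat g,X(T)}
+\int_s^T\Big(\IP{\bQ X+2\hat q,X}+\IP{\bR u+2\bS X+2\hat\rho,u}\Big)dr.\label{cost2}
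\end{gather}

We shall use three standard facts about differential equations.

\begin{lemma}\label{standard}
Let $s\in[t,T)$, $f\in L^2_\F(\Omega;L^1)$ and $h\in L^2_\F$.

{\rm(i)} Let $\mathbf F\in L^1$ and $\mathbf H\in L^2$ be pair-valued functions on $[t,T]$, and let
$\xi\in L^2_{\cF_s}$. The equation $dX=(\mathbf FX+f)dr+(\mathbf HX+h)dW$, $X(s)=\xi$, has a unique
solution in $L^2_\F(\Omega;C)$, and
$$\E\sup_{[s,T]}|X|^2\le c_0\,\E\Big\{|\xi|^2+\Big(\int_s^T|f|dr\Big)^2+\int_s^T|h|^2dr\Big\},$$
where $c_0$ depends only on $\mathbf F$ and $\mathbf H$.

{\rm(ii)} Let $F\in L^1$ and $H\in L^2$ be matrix-valued, and let $g\in L^2_{\cF_T}$. The backward SDE
$d\eta=-(F^\top\eta+H^\top\zeta+f)dr+\zeta dW$, $\eta(T)=g$, has a unique solution
$(\eta,\zeta)\in L^2_\F(\Omega;C)\times L^2_\F$ on $[s,T]$.

{\rm(iii)} Let $\Phi(r,p)$ be a vector field on a finite-dimensional space, measurable in $r\in[t,T]$, with
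$\Phi(\cdot,0)\in L^1$. Suppose that on each ball it is Lipschitz in $p$, with a constant that is
integrable in $r$. Then $\dot p=\Phi(r,p)$, with $p(T)$ prescribed, has a unique maximal (locally
absolutely continuous) solution. Either it is defined on $[t,T]$, or it is defined and unbounded on
$(\tau,T]$ for some $\tau\in[t,T)$.
\end{lemma}

\begin{proof}
For (i), divide $[t,T]$ into finitely many intervals on each of which
$\int|\mathbf F|dr+2(\int|\mathbf H|^2dr)^{1/2}\le1/2$. On any subinterval of one of them, the inequalities
of Minkowski and Doob make the Picard map a $\frac12$-contraction of $L^2_\F(\Omega;C)$. This gives the
solution and the estimate. For (ii), see \cite[Proposition 2.1]{SY} or \cite[Proposition 2.6]{WYY}.
Part (iii) is Carath\'eodory's theorem \cite[Section I.5]{Hale}.
\end{proof}

We record two consequences of part (i) under (H1)--(H2). First, the state of the homogeneous problem
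satisfies
\begin{equation}\label{c}
\sup_{r\in[s,T]}\|X(r)\|\le c\,\big(\|\xi\|+\|u\|_{[s,T]}\big),
\end{equation}
with $c$ independent of $s$ and of the weights. This state is linear in $(\xi,u)$, so expanding
\eqref{cost2} gives
\begin{equation}\label{K}
|J^0(s,\xi;0)|\le K\|\xi\|^2,\qquad
|J^0(s,\xi;u)-J^0(s,\xi;0)-J^0(s,0;u)|\le2K\|\xi\|\,\|u\|_{[s,T]},
\end{equation}
where $K=c^2(|\bG|+\|\bQ\|_{L^1})+c\|\bS\|_{L^2}$.

Second, let $\bT\in L^2$ be pair-valued and fix $(s,\xi)$. Then
\begin{equation}\label{bij}
u\mapsto w=u-\bT X\quad\hbox{is a bijection of }\cU[s,T].
\end{equation}
Indeed, its inverse is $w\mapsto\bT X+w$, where $X$ is the unique solution of
\begin{equation}\label{loop}
dX=\big\{(\bA+\bB\bT)X+\bB w+b\big\}dr+\big\{(\bC+\bD\bT)X+\bD w+\sigma\big\}dW,\qquad X(s)=\xi.
\end{equation}

\section{Riccati Equations and a Representation of the Cost Functional}

The Riccati equations of Problem (MF-LQ) are
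\begin{equation}\label{Ric12}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q-L_0^\top\Sigma_0^{-1}L_0=0,&&P(T)=G,\\
&\dot\Pi+\Pi\hat A+\hat A^\top\Pi+\hat C^\top P\hat C+\hat Q-L_1^\top\Sigma^{-1}L_1=0,\quad&&\Pi(T)=\hat G,
\end{aligned}\right.
\end{equation}
where
\begin{align*}
\Sigma_0&=R+D^\top PD,&L_0&=B^\top P+D^\top PC+S,\\
\Sigma&=\hat R+\hat D^\top P\hat D,&L_1&=\hat B^\top\Pi+\hat D^\top P\hat C+\hat S.
\end{align*}
Put $\bP=[P,\Pi]$ and
$$\bN=[\Sigma_0,\Sigma]=\bR+\bD^\top P\bD,\qquad\bL=[L_0,L_1]=\bB^\top\bP+\bD^\top P\bC+\bS.$$
Then \eqref{Ric12} is the single equation
\begin{equation}\label{Ric}
\dot\bP+\bP\bA+\bA^\top\bP+\bC^\top P\bC+\bQ=\bL^\top\bN^{-1}\bL,\qquad\bP(T)=\bG.
\end{equation}
Note that the diffusion coefficients are weighted by the matrix $P$, not by the pair $\bP$.

\begin{definition}
A \emph{strongly regular solution on $[s,T]$} is an absolutely continuous function
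$\bP:[s,T]\to\Sy^n\times\Sy^n$ such that $\bN\gg0$ and \eqref{Ric} holds a.e.\ on $[s,T]$.
\end{definition}

Given such a solution, set $\bT=[\Theta,\bar\Theta]=-\bN^{-1}\bL$, which belongs to $L^2$. By Lemma
\ref{standard}, there are unique solutions $(\eta,\zeta)$ and $\bar\eta$ of the linear equations
\begin{equation}\label{eta}
\left\{\begin{aligned}
d\eta&=-\big\{(A+B\Theta)^\top\eta+(C+D\Theta)^\top(\zeta+P\sigma)+\Theta^\top\rho+Pb+q\big\}dr+\zeta dW,\\
\dot{\bar\eta}&=-\big\{(\hat A+\hat B\bar\Theta)^\top\bar\eta+(\hat C+\hat D\bar\Theta)^\top\E[\zeta+P\sigma]
+\bar\Theta^\top\E[\hat\rho]+\Pi\E[b]+\E[\hat q]\big\},\\
\eta(T)&=g,\qquad\bar\eta(T)=\E[\hat g].
\end{aligned}\right.
\end{equation}
Define
\begin{equation}\label{phi}
\begin{aligned}
\varphi&=-\Sigma_0^{-1}\big\{B^\top\eta+D^\top(\zeta+P\sigma)+\rho\big\},&\qquad
\psi&=\varphi-\E[\varphi]+\bar\varphi,\\
\bar\varphi&=-\Sigma^{-1}\big\{\hat B^\top\bar\eta+\hat D^\top\E[\zeta+P\sigma]+\E[\hat\rho]\big\},&
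Y&=\eta-\E[\eta]+\bar\eta.
\end{aligned}
\end{equation}
Then $\psi\in\cU[s,T]$. Comparing means and centered parts, we see that
\begin{equation}\label{Y}
\left\{\begin{aligned}
\bN\psi&=-\big\{\bB^\top Y+\bD^\top(\zeta+P\sigma)+\hat\rho\big\},\\
dY&=-\big\{\bA^\top Y+\bC^\top(\zeta+P\sigma)+\bP b+\hat q-\bT^\top\bN\psi\big\}dr+\zeta dW,
\qquad Y(T)=\hat g.
\end{aligned}\right.
\end{equation}

The rest of the paper rests on the following identity.

\begin{proposition}\label{square}
Assume {\rm(H1)--(H2)}, and let $\bP$ be a strongly regular solution on $[s,T]$. For
$\xi\in L^2_{\cF_s}$ and $u\in\cU[s,T]$ with state $X$, put $w=u-\bT X$. Then
\begin{equation}\label{sq}
J(s,\xi;u)=v(s,\xi)+\int_s^T\IP{\bN(w-\psi),w-\psi}dr,
\end{equation}
where
$$v(s,\xi)=\IP{\bP(s)\xi+2Y(s),\xi}
+\int_s^T\Big(\IP{P\sigma+2\zeta,\sigma}+2\IP{Y,b}-\IP{\bN\psi,\psi}\Big)dr.$$
In particular, for the homogeneous problem,
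\begin{equation}\label{sq0}
J^0(s,\xi;u)=\IP{\bP(s)\xi,\xi}+\int_s^T\IP{\bN w,w}dr.
\end{equation}
\end{proposition}

\begin{proof}
Write \eqref{state2} as $dX=f\,dr+h\,dW$. We have $\IP{\bP X,X}=\E\ip{PX,X}+\ip{(\Pi-P)\E[X],\E[X]}$.
It\^o's formula for the first term and the product rule for the second give
$$\frac d{dr}\IP{\bP X,X}=\IP{\dot\bP X,X}+2\IP{\bP X,f}+\IP{Ph,h}.$$
Here and below, the stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality,
because $X,Y\in L^2_\F(\Omega;C)$ and $h,\zeta\in L^2_\F$. Let
$\kappa=\IP{\bP b,X}+\IP{P\sigma,\bC X+\bD u}$. By \eqref{Ric} and $\bL=-\bN\bT$,
\begin{align*}
&\frac d{dr}\IP{\bP X,X}+\IP{\bQ X,X}+\IP{\bR u+2\bS X,u}\\
&\qquad=\IP{\bN^{-1}\bL X,\bL X}+2\IP{\bL X,u}+\IP{\bN u,u}+2\kappa+\IP{P\sigma,\sigma}\\
&\qquad=\IP{\bN w,w}+2\kappa+\IP{P\sigma,\sigma}.
\end{align*}
By It\^o's formula and \eqref{Y},
\begin{align*}
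&\frac d{dr}\IP{Y,X}+\IP{\hat q,X}+\IP{\hat\rho,u}\\
&\qquad=\IP{\bT^\top\bN\psi-\bC^\top P\sigma-\bP b,X}+\IP{\bB^\top Y+\bD^\top\zeta+\hat\rho,u}
+\IP{Y,b}+\IP{\zeta,\sigma}\\
&\qquad=-\IP{\bN\psi,w}-\kappa+\IP{Y,b}+\IP{\zeta,\sigma}.
\end{align*}
Add twice this identity to the preceding one and integrate over $[s,T]$ to obtain \eqref{sq}. In the
homogeneous case $Y$, $\zeta$ and $\psi$ vanish.
\end{proof}

\section{Necessity of the Riccati Equations}

In this section we solve \eqref{Ric} under uniform convexity.

\begin{theorem}\label{nec}
Assume {\rm(H1)--(H2)} and {\rm(H4)}. Then \eqref{Ric} has a unique strongly regular solution on $[t,T]$,
and $\bN\ge\delta I$ a.e.
\end{theorem}

The proof uses two a priori estimates. It is essential that the first involves no constant other than
$\delta$.

\begin{lemma}\label{apriori}
Assume {\rm(H1)--(H2)} and {\rm(H4)}. Let $t<s<T$, and let $\bP$ be a strongly regular solution on
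$[s,T]$. Then
$${\rm(i)}\quad\bN\ge\delta I\ \hbox{ a.e.\ on }[s,T];\qquad\qquad
{\rm(ii)}\quad|\bP(s)|\le K+K^2/\delta.$$
\end{lemma}

\begin{proof}
We work with the homogeneous problem. Extending a control by zero to the left, we get from (H4) that
\begin{equation}\label{later}
J^0(a,0;u)\ge\delta\|u\|_{[a,T]}^2,\qquad a\in[t,T),\quad u\in\cU[a,T].
\end{equation}
Since $s>0$, we may put $\chi=W(s)/\sqrt s$. This variable is $\cF_s$-measurable, with mean $0$ and
variance $1$. Hence, for a pair $\bM=[M_0,M_1]$ of symmetric matrices and a deterministic vector $x$,
\begin{equation}\label{test}
\IP{\bM(\chi x),\chi x}=\ip{M_0x,x},\qquad\IP{\bM x,x}=\ip{M_1x,x}.
\end{equation}

(i) Given $\varepsilon>0$, divide $[s,T]$ into finitely many intervals $\Delta=[a,a']$ such that
$c^2\int_\Delta|\bT|^2dr\le\varepsilon^2$. Fix one of them, and let $w\in\cU[a,T]$ vanish outside $\Delta$.
By \eqref{bij}, $w=u-\bT X$ for some $u\in\cU[a,T]$, whose state $X$ starts from $X(a)=0$. By \eqref{c},
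$$\|w\|_\Delta\le\|u\|_\Delta+\|\bT X\|_\Delta\le(1+\varepsilon)\|u\|_{[a,T]}.$$
Thus \eqref{sq0} and \eqref{later} yield
$$\int_\Delta\IP{\bN w,w}dr=J^0(a,0;u)\ge\frac{\delta}{(1+\varepsilon)^2}\|w\|_\Delta^2.$$
Take $w=\mathbf 1_E\,\chi x$ and $w=\mathbf 1_E\,x$, for all Borel sets $E\subset\Delta$ and all
$x\in\mathbb Q^m$. By \eqref{test}, both components of $\bN$ are at least $\delta(1+\varepsilon)^{-2}I$
a.e.\ on $\Delta$, and hence a.e.\ on $[s,T]$. Let $\varepsilon\to0$ along a sequence.

(ii) Let $\xi\in L^2_{\cF_s}$. By \eqref{sq0} and \eqref{bij}, $\IP{\bP(s)\xi,\xi}=\min_uJ^0(s,\xi;u)$. The
choice $u=0$ shows that this minimum is at most $K\|\xi\|^2$. On the other hand, \eqref{K} and
\eqref{later} give, for every $u$,
$$J^0(s,\xi;u)\ge-K\|\xi\|^2-2K\|\xi\|\,\|u\|_{[s,T]}+\delta\|u\|_{[s,T]}^2\ge-(K+K^2/\delta)\|\xi\|^2.$$
Now take $\xi=\chi x$ and $\xi=x$, and use \eqref{test}.
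\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Regard $\bN$ and $\bL$ as functions of $(r,\bP)\in[t,T]\times(\Sy^n\times\Sy^n)$. Let $\mu(r,\bP)$ be the
least of all the eigenvalues of the two components of $\bN$, and define the penalty
$$\lambda(r,\bP)=\max\{\delta/2-\mu(r,\bP),\,0\}.$$
The least eigenvalue of $\bN+\lambda I$ is then $\max\{\mu,\delta/2\}$. Consider the ODE
\begin{equation}\label{pen}
\dot\bP+\bP\bA+\bA^\top\bP+\bC^\top P\bC+\bQ=\bL^\top(\bN+\lambda I)^{-1}\bL,\qquad\bP(T)=\bG.
\end{equation}
The least eigenvalue is a $1$-Lipschitz function of a symmetric matrix, and $\bD$ is bounded. So
$(\bN+\lambda I)^{-1}$ is bounded by $2/\delta$ and is Lipschitz in $\bP$, uniformly in $r$. Moreover, $\bL$
is affine in $\bP$ with coefficients in $L^2$, and the remaining terms are affine with coefficients in
$L^1$. By Lemma \ref{standard}(iii), \eqref{pen} has a maximal solution $\bP$. Let $\tau\in[t,T)$ be the
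left endpoint of its interval of existence.

Fix $s\in(\tau,T)$, and consider the control problem in which $R(r)$ is replaced by
$$R(r)+\lambda(r,\bP(r))I\qquad\hbox{for }r\in[s,T],$$
all other data being unchanged. The added term is deterministic, bounded and nonnegative. Hence the new
problem satisfies (H1)--(H2), and it satisfies (H4) with the same $\delta$. On $[s,T]$ the pair $\bR$ has
become $\bR+\lambda I$, so \eqref{pen} says that $\bP$ is a strongly regular solution on $[s,T]$ for the new
problem. Lemma \ref{apriori}(i), applied to that problem, gives
$$\max\{\mu,\delta/2\}\ge\delta\qquad\hbox{a.e.\ on }[s,T].$$
Therefore $\mu\ge\delta$ and $\lambda=0$ a.e.\ on $[s,T]$. Thus $\bP$ is a strongly regular solution on
$[s,T]$ for the original problem, and Lemma \ref{apriori}(ii) gives $|\bP(s)|\le K+K^2/\delta$.

This bound does not depend on $s\in(\tau,T)$. By Lemma \ref{standard}(iii), $\bP$ is defined on all of
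$[t,T]$, and we have shown that it solves \eqref{Ric} with $\bN\ge\delta I$ a.e. Finally, by Lemma
\ref{apriori}(i), every strongly regular solution on $[t,T]$ solves \eqref{pen}, and so equals $\bP$.
\end{proof}

\section{Sufficiency and the Feedback Representation}

We can now prove the whole of \cite[Theorem 5.2]{Sun}.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H2)}, and let $t\in[0,T)$. The following are equivalent:

{\rm(a)} $u\mapsto J^0(t,0;u)$ is uniformly convex;

{\rm(b)} the Riccati equations \eqref{Ric12} have solutions $P,\Pi$ on $[t,T]$ with
$$R+D^\top PD\gg0,\qquad R+\bar R+(D+\bar D)^\top P(D+\bar D)\gg0.$$
Suppose that they hold. Let $\Theta=-\Sigma_0^{-1}L_0$ and $\bar\Theta=-\Sigma^{-1}L_1$, and use the notation
\eqref{eta}--\eqref{phi}. Then for every $\xi\in L^2_{\cF_t}$, Problem {\rm(MF-LQ)} has exactly one optimal
control, namely
\begin{equation}\label{ustar}
u^*=\Theta(X^*-\E[X^*])+\bar\Theta\E[X^*]+\varphi-\E[\varphi]+\bar\varphi,
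\end{equation}
where $X^*$ solves the closed-loop system
\begin{equation}\label{closed}
\left\{\begin{aligned}
dX^*&=\big\{(\bA+\bB\bT)X^*+\bB\psi+b\big\}dr+\big\{(\bC+\bD\bT)X^*+\bD\psi+\sigma\big\}dW,\\
X^*(t)&=\xi.
\end{aligned}\right.
\end{equation}
The value is
\begin{equation}\label{value}
\begin{aligned}
V(t,\xi)&=\E\ip{P(t)(\xi-\E[\xi])+2\eta(t),\xi-\E[\xi]}+\ip{\Pi(t)\E[\xi]+2\bar\eta(t),\E[\xi]}\\
&\quad+\E\int_t^T\Big\{\ip{P\sigma,\sigma}+2\ip{\zeta,\sigma}+2\ip{\eta,b-\E[b]}+2\ip{\bar\eta,\E[b]}\\
&\qquad\qquad\qquad-\ip{\Sigma_0(\varphi-\E[\varphi]),\varphi-\E[\varphi]}
-\ip{\Sigma\bar\varphi,\bar\varphi}\Big\}dr.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Statement (b) says that $\bP=[P,\Pi]$ is a strongly regular solution on $[t,T]$. So (a) implies (b) by
Theorem \ref{nec}.

Assume (b), with $\bN\ge\gamma I$ and $\gamma>0$. In the homogeneous problem with $\xi=0$, take any control
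$u$ and let $w=u-\bT X$. Lemma \ref{standard}(i), applied to \eqref{loop}, gives
$\|u\|_{[t,T]}=\|\bT X+w\|_{[t,T]}\le c_1\|w\|_{[t,T]}$, with $c_1>0$ independent of $u$. By \eqref{sq0},
$$J^0(t,0;u)\ge\gamma\|w\|_{[t,T]}^2\ge\gamma c_1^{-2}\|u\|_{[t,T]}^2,$$
which is (a).

For general data, \eqref{sq} shows that $J(t,\xi;u)\ge v(t,\xi)$, with equality exactly when
$u-\bT X=\psi$. By \eqref{bij}--\eqref{loop}, one and only one control has this property, and it is given by
\eqref{ustar}--\eqref{closed}. Hence $V(t,\xi)=v(t,\xi)$. Splitting $\xi$, $Y$, $b$ and $\psi$ into their
means and centered parts turns this into \eqref{value}.
\end{proof}

\section{An Example}

The closed-loop system displayed in the arXiv version of \cite[Theorem 5.2]{Sun} lacks the terms $\bB\psi$
and $\bD\psi$ of \eqref{closed}. This is only a slip in the statement, since the proof there works with the
state generated by \eqref{ustar}. The next example shows that the correction is needed.

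\begin{example}
Let $n=m=1$, $[t,T]=[0,1]$, $\xi=0$ and $B=R=G=\bar g=1$, with all other data zero. Thus
$$dX=u\,dr,\qquad J(0,0;u)=\E\Big\{X(1)^2+2X(1)+\int_0^1u^2dr\Big\}.$$
Here $\eta=\zeta=\varphi=0$ and
$$P=\Pi=\bar\eta=\frac1{2-r},\qquad\Theta=\bar\Theta=\psi=-\frac1{2-r}.$$
System \eqref{closed} reads $\dot X^*=-(X^*+1)/(2-r)$. Hence $X^*=-r/2$ and $u^*=-1/2$, with cost $-1/2$,
in agreement with \eqref{value}. Without the term $\bB\psi$ one would get $X^*=0$, and \eqref{ustar} would
give $-1/(2-r)$, which is not the optimal control.
\end{example}

\end{document}
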